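# Resonance in viscosity approximation for accretive and nonexpansive mappings: an exact convergence criterion for diffuse parameters or compact mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Lee and Chan proved that a composite viscosity iteration for $T=SJ_r$ converges strongly in a uniformly smooth Banach space if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sup\beta_n<1$, and both sequences have bounded variation. We study how far the last hypothesis can be relaxed. We attach to $T$ a set of frequencies, determined by its almost periodic orbits, and to the parameters a set of resonances, determined by exponential sums. If the two sets meet, we construct a constant contraction for which the iteration diverges from every starting point. If they are disjoint, the iteration converges for every contraction, provided that $T$ is compact or the parameters are diffuse. Diffuseness holds, for example, whenever $\alpha_n$ is within constant factors of a monotone sequence. The criterion applies to each individual nonlinear mapping and needs no convexity property of the norm.

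*AMS Mathematics Subject Classification:* 47H09; Secondary 47H06, 47H25, 47J25.

*Key words and phrases:* Viscosity approximation; accretive mapping; Halpern iteration; almost periodic orbit; uniformly smooth space.

## 1. Introduction and preliminaries

In what follows $E$ is a real uniformly smooth Banach space. Its normalized duality mapping $J$ is the derivative of $\frac12\|\cdot\|^2$, is uniformly continuous on bounded sets, and satisfies
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{1.1}$$
A mapping $S:E\to E$ is *nonexpansive* if it is $1$-Lipschitz, and $F(S)$ is its fixed point set. A mapping is *compact* if it sends bounded sets to relatively compact sets. An operator $A$ is *$m$-accretive* if $\langle y-y',J(x-x')\rangle\ge0$ for $y\in Ax$, $y'\in Ax'$, and $I+rA$ is onto for all $r>0$. Its resolvent $J_r=(I+rA)^{-1}$ is then nonexpansive.

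We fix such $S$, $A$ and $r$, and assume as in [4] that
$$T:=SJ_r\quad\text{satisfies}\quad F(T)=F(S)\cap A^{-1}(0)\ne\emptyset .$$
Since $A=0$ is allowed, $T$ may be any nonexpansive mapping with a fixed point. For a contraction $f:E\to E$, Chang, Lee and Chan [4] considered the scheme
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\qquad y_n=\beta_nx_n+(1-\beta_n)Tx_n, \tag{1.2}$$
which extends that of Kim and Xu [14]. They proved strong convergence to a point of $F(S)\cap A^{-1}(0)$ under the conditions

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$;

(ii) $0\le\beta_n\le a<1$;

(iii) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

For constant $f$ and $\beta_n=0$, scheme (1.2) is the iteration of Halpern [13], who showed that (i) is necessary in general. In that case (iii) comes from Wittmann [22] and Shioji and Takahashi [16]. It can be replaced by $\alpha_{n+1}/\alpha_n\to1$; see Xu [23]. Suzuki [20] compared the known sufficient conditions and strengthened Halpern's necessary condition, but a gap remained between the two. Condition (iii) is unnecessary for constant $\beta_n>0$ [6, 19] and for strongly nonexpansive mappings [1]. Quantitative results under conditions of the classical type are given in [5, 11].

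Our aim is to find what must replace (iii) for a *given* mapping $T$. **Conditions (i) and (ii) are assumed from now on.** We define two subsets $\Gamma(T)$ and $\mathcal R$ of the unit circle. The first depends only on $T$, and the second only on the parameters.

- If $\Gamma(T)\cap\mathcal R\ne\emptyset$, then (1.2) diverges for some constant $f$ (Theorem 2.1). This limits every possible improvement of [4, Theorem 2.1].
- If $T$ is compact or the parameters are diffuse, there is no other obstruction (Theorem 2.2).

Condition (iii), the ratio condition and the case of constant $\beta_n>0$ all give diffuse parameters with $\mathcal R=\emptyset$. So does $\alpha_n=(2+\cos n^2)/(n+4)$, $\beta_n=0$, which satisfies none of them. When $T$ is not compact and the parameters are not diffuse, we prove only the divergence statement.

Exponential sums govern weighted ergodic theorems for linear operators (see [2]), and this suggested the criterion. We also use three known ideas: minimizing generalized limits of squared distances, as in Reich [15] and Bruck and Reich [3]; almost periodicity on compact limit sets [9]; and the compactness forced by an invariant measure (compare [12]).

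We now collect the definitions and lemmas.

**Definition 1.1.** A point $c$ is *almost periodic* if it lies in a compact set $K$ with $TK=K$. The *frequency set* $\Gamma(T)$ consists of all $\zeta\ne1$, $|\zeta|=1$, such that
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\zeta^{-n}\langle v,J(T^nc-p)\rangle\ne0$$
for some almost periodic $c$, some $p\in F(T)$ and some $v\in E$.

A nonexpansive surjection of a compact metric space is an isometry. Hence $T^nc\in K$ is defined for $n\in\mathbb Z$, and $h(T^nc)$ is a Bohr almost periodic sequence for every continuous function $h$. In particular, for $p\in F(T)$ the nonincreasing sequence $\|T^nc-p\|$ is constant.

An almost periodic sequence $\varphi$ has a mean $M(\varphi)$ and coefficients $\hat\varphi(\zeta)=M(\zeta^{-n}\varphi(n))$. It is a uniform limit of linear combinations of those $\zeta^n$ for which $\hat\varphi(\zeta)\neq0$; see [8].

For a bounded real sequence $b$, put
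$$d(b)=\lim_{L\to\infty}\sup_k\frac1L\sum_{j<L}b_{k+j}.$$
Thus $d(1_D)$ is the upper Banach density of $D\subset\mathbb N$.

**Definition 1.2.** A *window* is a finite interval $I\subset\mathbb N$ with $\sum_{n\in I}(\alpha_n+\beta_n)\le1$. For a complex sequence $b$ define
$$[b_n]=\lim_{N\to\infty}\sup\Big\{\Big|\sum_{n\in I}b_n\Big|:\ I\text{ a window},\ \min I\ge N\Big\}.$$
The set of *resonances* is
$$\mathcal R=\{\zeta\ne1:\ |\zeta|=1,\ [\alpha_n\zeta^n]>0\}.$$
The parameters are *diffuse* if for every $\varepsilon>0$ there is $\delta>0$ such that $d(1_D)\le\delta$ implies $[\alpha_n1_D(n)]\le\varepsilon$.

Note that $b\mapsto[\alpha_nb_n]$ is a seminorm dominated by the supremum norm.

**Lemma 1.1** (Reich [15]; see also [23]). *Let $T$ be a nonexpansive self-mapping of a uniformly smooth space with $F(T)\ne\emptyset$. For each $u$, the solutions of $z_t=tu+(1-t)Tz_t$ converge strongly as $t\downarrow0$ to a point $Qu$. The mapping $Q$ is a nonexpansive retraction onto $F(T)$, and $Qu$ is the only $z\in F(T)$ with*
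$$\langle u-z,J(p-z)\rangle\le0\qquad(p\in F(T)). \tag{1.3}$$

Every nonempty closed convex $T$-invariant set therefore meets $F(T)$, since it contains $Qu$ whenever it contains $u$. For a contraction $f$, let $z_f$ be the fixed point of $Q\circ f$. This is the limit obtained in [4].

**Lemma 1.2** (Cominetti, Soto and Vaisman [7]). *Let $T$ be a nonexpansive self-mapping of a bounded convex set $C$ in a normed space. If $p_0\in C$ and $p_{n+1}=\beta_np_n+(1-\beta_n)Tp_n$, then*
$$\|p_{n+1}-Tp_{n+1}\|\le\operatorname{diam}C\,\Big(\pi\sum_{k\le n}\beta_k(1-\beta_k)\Big)^{-1/2}.$$

**Lemma 1.3.** *Suppose that $Qv=0$, and put $g(x)=\langle v,Jx\rangle$. Given $R,\varepsilon>0$, every sufficiently large $L$ satisfies*
$$\frac1L\sum_{j=1}^Lg(T^jx)\le\varepsilon\qquad(\|x\|\le R).$$
*Moreover, there is $\rho>0$ such that $g(x)\le2\varepsilon$ whenever $\|x\|\le R$ and $\|x-Tx\|\le\rho$.*

*Proof.* Take $z_t$ with anchor $v$, and let $s=t/(1-t)$. Then $Tz_t=z_t-s(v-z_t)$, so (1.1) gives
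$$\|x-z_t\|^2\ge\|Tx-z_t\|^2+2s\langle v-z_t,J(Tx-z_t)\rangle .$$
Since $z_t\to0$, we can fix $t$ so that the pairing is at least $g(Tx)-\varepsilon/2$ for $\|x\|\le R$. Summing along the orbit bounds the average by $\varepsilon/2+\|x-z_t\|^2/(2sL)$. The last assertion follows from $\|T^jx-x\|\le j\|Tx-x\|$ and the uniform continuity of $g$. ∎

**Lemma 1.4.** *Suppose that $\alpha_n\le a_n\to0$, $[a_n]<\infty$ and $[\,|a_{n+1}-a_n|\,]=0$. Then the parameters are diffuse, and $[a_n\zeta^n]=0$ for every unimodular $\zeta\ne1$.*

*Proof.* Summation by parts gives $[a_n(b_{n+1}-b_n)]=0$ for every bounded $b$. The choice $b_n=\zeta^n$ proves the second assertion. It also follows that $[a_n1_D(n)]$ is unchanged when $1_D$ is replaced by an average of its translates. Hence $[\alpha_n1_D(n)]\le[a_n]\,d(1_D)$. ∎

In particular, the parameters are diffuse, for any $\beta_n$, if $a_n/C\le\alpha_n\le a_n$ with $a_n$ nonincreasing.

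Let $\mathbb N^*$ be the compact space of free ultrafilters on $\mathbb N$. The shift $n\mapsto n+1$ induces a homeomorphism $\sigma$ of $\mathbb N^*$. A bounded sequence $b$ defines a continuous function $b(\omega)=\lim_{n\to\omega}b_n$. Positive functionals on $\ell^\infty$ that vanish on $c_0$ are Radon measures on $\mathbb N^*$, and Banach limits are the $\sigma$-invariant probability measures.

**Lemma 1.5.** *Let $\Lambda$ be a positive Radon measure on $\mathbb N^*$ of mass at most $1$. Suppose that for each $\varepsilon>0$ there is $\delta>0$ with $\Lambda(1_D)\le\varepsilon$ whenever $d(1_D)\le\delta$. Then $\Lambda$ is absolutely continuous with respect to some Banach limit.*

*Proof.* Let $0\le b\le1$ and $D=\{n:b_n>\varepsilon\}$. If $d(1_D)\le\delta$, then $\Lambda(b)\le2\varepsilon$. Otherwise $d(b)\ge\varepsilon\delta$. In both cases
$$\Lambda(b)\le2\varepsilon+d(b)/(\varepsilon\delta).$$
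Now $d(b)$ is the maximum of $m(b)$ over the weak* compact convex set of Banach limits [18]. The minimax theorem [17] therefore gives a single Banach limit $m_\varepsilon$ with $\Lambda(b)\le2\varepsilon+m_\varepsilon(b)/(\varepsilon\delta)$ for all such $b$. By regularity this extends to indicators of Borel sets. Thus $\Lambda\ll\sum_{j\ge1}2^{-j}m_{1/j}$. ∎

The next lemma finds almost periodic points even when the iterates have no compactness. For an almost periodic $c$, write $c^\omega=\lim_{n\to\omega}T^nc$. This limit exists in norm.

**Lemma 1.6.** *Let $T0=0$, and let $\{x_n\}$ be a sequence with $\|x_n\|\le R$ in a separable closed $T$-invariant subspace $E_0$. Let $\Omega\subset\mathbb N^*$ be nonempty and closed, with $\sigma\Omega=\Omega$ and $\lim_{n\to\omega}\|x_{n+1}-Tx_n\|=0$ for $\omega\in\Omega$. Put*
$$\Psi_\omega(y)=\lambda\|y\|^2+\lim_{n\to\omega}\|y-x_{n+1}\|^2 .$$

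*(a) Let $\lambda>0$, and let $m\ne0$ be a finite positive $\sigma$-invariant Radon measure on $\Omega$. There are almost periodic points $c_1,c_2,\ldots\in E_0$ with $\|c_j\|\le R/\sqrt\lambda$ such that, for $m$-almost every $\omega$,*
$$\inf_j\Psi_\omega(c_j^\omega)=\min_{y\in E_0}\Psi_\omega(y). \tag{1.4}$$

*(b) If $\lambda=0$ and $T$ is compact, the same holds for every $\omega\in\Omega$, with $\|c_j\|\le R$.*

*Proof.* We first find minimizers $X(\omega)$ of $\Psi_\omega$ lying in a set $\Sigma\subset E_0$ that is a union of compact sets $K$ with $TK=K$.

(a) The space $L^2(m;E_0)$ is uniformly smooth, by [10] and duality. On it, the continuous, convex and coercive functional
$$X\mapsto\int\Psi_\omega(X(\omega))\,dm(\omega)$$
has a nonempty closed convex set of minimizers. The mapping $(\mathcal TX)(\omega)=TX(\sigma^{-1}\omega)$ is nonexpansive and fixes $0$. It preserves the set of minimizers, because $\Psi_{\sigma\omega}(Ty)\le\Psi_\omega(y)$. By Lemma 1.1, some minimizer satisfies
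$$X(\sigma\omega)=TX(\omega)\quad\text{almost everywhere}.$$
For each $y\in E_0$, the set where $\Psi_\omega(y)<\Psi_\omega(X(\omega))$ is null, since otherwise we could lower the functional by putting $X=y$ there. By separability, $X(\omega)$ minimizes $\Psi_\omega$ on $E_0$ almost everywhere. Comparison with $0$ gives $\|X(\omega)\|\le R/\sqrt\lambda$.

The image $\nu$ of $m$ under $X$ is $T$-invariant. Let $\Sigma$ be its support, so that $X(\omega)\in\Sigma$ almost everywhere. For $c\in\Sigma$ and $\varepsilon>0$, nonexpansiveness gives
$$\nu(B(T^nc,\varepsilon))\ge\nu(B(c,\varepsilon))>0\qquad(n\ge0).$$
Thus the orbit of $c$ lies in $\Sigma$. It is totally bounded, since $\nu$ is finite. By Poincaré recurrence, some point of $B(c,\varepsilon)$ returns to that ball, so $\|T^nc-c\|<2\varepsilon$ for some $n\ge1$. As $\varepsilon$ is arbitrary, the compact orbit closure $K\subset\Sigma$ satisfies $TK=K$.

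(b) Here $X(\omega)=\lim_{n\to\omega}x_{n+1}=\lim_{n\to\omega}Tx_n$ exists in norm, and $X(\sigma\omega)=TX(\omega)$. The closure $\Sigma$ of $X(\Omega)$ is compact, and $T\Sigma=\Sigma$.

In both cases, choose $\{c_j\}$ dense in $\Sigma$. Suppose that $X(\omega)\in K=TK\subset\Sigma$. Choose $k_n\in K$ with $T^nk_n=X(\omega)$, and let $k=\lim_{n\to\omega}k_n$. Then $\|c_j^\omega-X(\omega)\|\le\|c_j-k\|$, which can be made arbitrarily small. This proves (1.4). ∎

## 2. Main results

**Theorem 2.1.** *Let $E$ and $T=SJ_r$ be as in Section 1, and let the parameters satisfy (i) and (ii). If $\Gamma(T)\cap\mathcal R\ne\emptyset$, there is $u\in E$ such that, for $f\equiv u$ and every $x_0\in E$, the sequence (1.2) does not converge in norm.*

*Proof.* Fix $\zeta\in\Gamma(T)\cap\mathcal R$. Take $c,p,v$ as in Definition 1.1, and write $c_n=T^nc$ for $n\in\mathbb Z$. The argument has three steps.

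(I) *Choice of a base point.* The convex function $\Phi(y)=M(\|c_n-y\|^2)$ satisfies $\Phi(Ty)\le\Phi(y)$. For $\lambda>0$, the minimizers of $\lambda\|y-p\|^2+\Phi(y)$ therefore form a nonempty closed convex $T$-invariant set. This set contains some $q\in F(T)$, and differentiation at $q$ gives
$$M\big(\langle w,J(c_n-q)\rangle\big)=\lambda\langle w,J(q-p)\rangle\qquad(w\in E). \tag{2.1}$$
Since $\lambda\|q-p\|^2\le\Phi(p)$, we can fix $\lambda$ so large that
$$\tau:=\big|M\big(\zeta^{-n}\langle v,J(c_n-q)\rangle\big)\big|>0 .$$

(II) *Construction of $u$.* For $s>0$ put
$$z=Q(q+sv),\qquad h=\frac{z-q}{s},\qquad w=v-h,\qquad u=z+w .$$
Then $\|h\|\le\|v\|$. Since $sw=q+sv-z$, (1.3) gives $\langle w,J(p'-z)\rangle\le0$ for all $p'\in F(T)$. Hence $Qu=z$.

Let $\varphi(n)=\langle w,J(c_n-z)\rangle$. As $s\to0$, we have uniformly in $n$
$$\varphi(n)=\langle v-h,J(c_n-q)\rangle+o(1)$$
and, by (1.1),
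$$\langle h,J(c_n-q)\rangle=\frac{\|c_n-q\|^2-\|c_n-z\|^2}{2s}+o(1).$$
The quotient is independent of $n$, because $q,z\in F(T)$. Consequently $|\hat\varphi(\zeta)|\to\tau$. By (2.1),
$$M(\varphi)=\lambda\langle w,J(z-p)\rangle+o(1),$$
and the pairing on the right is nonnegative. We may therefore fix $s$ so small that
$$|\hat\varphi(\zeta)|\,[\alpha_n\zeta^n]>\max\{0,-M(\varphi)\}. \tag{2.2}$$

(III) *Divergence.* Suppose that $f\equiv u$ and $x_n\to x^*$. Then $y_n\to x^*$ by (i), and $x^*\in F(T)$ by (ii). For $p'\in F(T)$, (1.1) gives
$$\|x_{n+1}-p'\|^2\le\|x_n-p'\|^2+2\alpha_n\langle u-y_n,J(x_{n+1}-p')\rangle .$$
As $\sum\alpha_n=\infty$, the limit of the pairing cannot be negative. By (1.3), $x^*=Qu=z$.

For $k\in\mathbb Z$ let $D_n=\|x_n-c_{n+k}\|^2$. This tends to $\|z-c\|^2$ uniformly in $k$. By (1.1) and convexity, again uniformly in $k$,
$$\begin{aligned}D_{n+1}&\le(1-\beta_n)D_n+\beta_n\|x_n-c_{n+k+1}\|^2+2\alpha_n\langle u-y_n,J(x_{n+1}-c_{n+k+1})\rangle\\&=D_n-2\alpha_n\varphi(n+k+1)+o(\alpha_n+\beta_n).\end{aligned}$$
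Summing over a window $I$ yields
$$\psi_I(k):=\sum_{n\in I}\alpha_n\varphi(n+k)\le\varepsilon_I\qquad(k\in\mathbb Z),$$
where $\varepsilon_I\to0$ as $\min I\to\infty$.

The almost periodic sequence $\varepsilon_I-\psi_I$ is nonnegative, so the modulus of its coefficient at $\zeta$ is at most its mean. That is,
$$|\hat\varphi(\zeta)|\,\Big|\sum_{n\in I}\alpha_n\zeta^n\Big|\le\varepsilon_I-M(\varphi)\sum_{n\in I}\alpha_n\le\varepsilon_I+\max\{0,-M(\varphi)\}.$$
This contradicts (2.2). ∎

**Theorem 2.2.** *Let $E$ and $T=SJ_r$ be as in Section 1, and let the parameters satisfy (i) and (ii). Assume that either*

*(a) the parameters are diffuse, or*

*(b) $T$ is compact, as happens when $\dim E<\infty$ or $J_r$ is compact.*

*Then the following statements are equivalent.*

1. *For every contraction $f$ and every $x_0$, the sequence (1.2) converges strongly to $z_f\in F(S)\cap A^{-1}(0)$.*
2. *For every constant $f$, the sequence (1.2) converges strongly for some $x_0$.*
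3. *$\Gamma(T)\cap\mathcal R=\emptyset$.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Theorem 2.1. We deduce 1 from 3 in five steps.

(I) *Normalization.* Let $f$ have Lipschitz constant $\kappa<1$. Translate so that $z_f=0$, and put
$$v=f(0),\qquad g(x)=\langle v,Jx\rangle,\qquad G_n=g(x_{n+1}).$$
Then $T0=0$ and $Qv=0$. The ball about $0$ of radius $R=\max\{1,\|x_0\|,\|v\|/(1-\kappa)\}$ is invariant under $T$ and $f$, so it contains $\{x_n\}$. From (1.2) and (1.1),
$$\|x_{n+1}-Tx_n\|\le2R(\alpha_n+\beta_n), \tag{2.3}$$
$$\|x_{n+1}\|^2\le(1-(1-\kappa)\alpha_n)\|x_n\|^2+2\alpha_nG_n. \tag{2.4}$$
The main task is to prove that
$$\limsup_{\min I\to\infty}\ \sum_{n\in I}\alpha_nG_n\le0\qquad\text{over windows }I. \tag{2.5}$$

Choose disjoint windows $I_k$, with $\min I_k\to\infty$, along which this upper limit is attained. Fix a free ultrafilter $\mathcal U$ and define
$$\Lambda(b)=\lim_{k\to\mathcal U}\sum_{n\in I_k}\alpha_nb_n .$$
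This is a measure on $\mathbb N^*$ of mass at most $1$. We must show that $\Lambda(G)\le0$, and may assume $\Lambda\ne0$.

For $j\in\mathbb Z$, we have $\sum_{n\in I_k}\alpha_n\beta_{n+j}\le(1+|j|)\max_{I_k}\alpha_n\to0$. Hence $\Lambda$ is carried by the closed set
$$\Omega=\{\omega:\ \lim_{n\to\omega}\beta_{n+j}=0\text{ for every }j\in\mathbb Z\}.$$
By (2.3), $\Omega$ satisfies the hypotheses of Lemma 1.6. Let $E_0$ be the smallest closed $T$-invariant subspace containing $v$ and all $x_n$. It is separable.

(II) *Approximation by almost periodic orbits.* Fix $\varepsilon>0$. We claim that there are $\lambda\ge0$, $\eta>0$ and almost periodic points $c_1,c_2,\ldots$ of norm at most $R$ with the following property. Put
$$P_j(n)=\lambda\|c_j\|^2+\|T^nc_j-x_{n+1}\|^2,$$
so that $P_j(\omega)=\Psi_\omega(c_j^\omega)$. Then, for $\Lambda$-almost every $\omega$ and every $j$,
$$P_j(\omega)\le\inf_iP_i(\omega)+3\eta\quad\Longrightarrow\quad|G(\omega)-(1+\lambda)g(c_j^\omega)|\le4\varepsilon. \tag{2.6}$$

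In case (b), take $\lambda=0$ and the points of Lemma 1.6(b). The infimum is then $0$, and (2.6) holds for small $\eta$ by the uniform continuity of $g$.

In case (a), choose $\lambda\ge1$ so large that
$$|g(y)|\le\varepsilon,\qquad|g(x-y)-g(x)|\le\varepsilon\qquad(\|x\|\le R,\ \|y\|\le R/\sqrt\lambda). \tag{2.7}$$
By Lemma 1.5, $\Lambda\ll m$, where $m$ is the restriction of a Banach limit to $\Omega$. Take the points given by Lemma 1.6(a) for this $m$.

The derivative of $\lambda\|y\|^2+\|y-x_{n+1}\|^2$ in the direction $v$ is $2\Delta_n(y)$, where
$$\Delta_n(y)=\lambda g(y)-g(x_{n+1}-y).$$
Write $\Delta_\omega(y)=\lim_{n\to\omega}\Delta_n(y)$. By uniform continuity there is $t>0$ such that
$$\Psi_\omega(y\pm tv)\le\Psi_\omega(y)\pm2t\Delta_\omega(y)+2t\varepsilon\qquad(\omega\in\Omega,\ \|y\|\le R).$$
Set $3\eta=2t\varepsilon$. By (1.4), the premise of (2.6) forces $|\Delta_\omega(c_j^\omega)|\le2\varepsilon$. Together with (2.7), this gives the conclusion of (2.6).

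(III) *The approximating orbit need change only boundedly often in a window.* The sets
$$B_N=\{\omega:\min_{j\le N}P_j(\omega)>\inf_jP_j(\omega)+\eta\}$$
decrease to the empty set. Fix $N$ with $(2+\lambda)R\|v\|\,\Lambda(B_N)\le\varepsilon$.

By (2.3) and nonexpansiveness, there is a constant $C$ with
$$P_j(n+1)\le P_j(n)+C(\alpha_{n+1}+\beta_{n+1}).$$
Since the $P_j$ are bounded, their total variations on windows are uniformly bounded. Each $I_k$ can therefore be cut into at most $N'$ intervals, with $N'$ independent of $k$, on each of which $P_1,\dots,P_N$ oscillate by at most $\eta$.

On each piece, let $j(n)$ be constantly equal to an index $j\le N$ that minimizes $P_j$ at the first point of the piece. Outside $\bigcup I_k$, let $j(n)=1$. Then $P_{j(n)}(n)\le\min_{i\le N}P_i(n)+2\eta$ on $\bigcup I_k$, and the closure of this set carries $\Lambda$. By (2.6) and the choice of $N$, the sequence $H_n=(1+\lambda)g(T^nc_{j(n)})$ satisfies
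$$\Lambda(|G-H|)\le5\varepsilon. \tag{2.8}$$

The mean $\mu_j$ of $g(T^nc_j)$ is nonpositive by Lemma 1.3. The sequence $g(T^nc_j)-\mu_j$ is a uniform limit of linear combinations of $\zeta^n$ with $\zeta\in\Gamma(T)$. None of these $\zeta$ is a resonance, so
$$\big[\alpha_n\big(g(T^nc_j)-\mu_j\big)\big]=0 .$$
Each of the at most $N'$ pieces of $I_k$ is itself a window. Hence $\Lambda(H)\le0$, and (2.8) gives $\Lambda(G)\le5\varepsilon$. As $\varepsilon$ is arbitrary, (2.5) follows.

(IV) *Longer intervals.* We show that (2.5) also holds over all intervals $I$ with $\sum_I\alpha_n\le2$. Fix $\varepsilon>0$ and take $\rho$ from Lemma 1.3.

First suppose that $\sum_I\alpha_n\le\rho/(8R)$, and let $l=\min I$. Start the iteration of Lemma 1.2 at $p_l=x_l$. Then $\|x_{n+1}-p_{n+1}\|\le\rho/4$ for $n\in I$, and so
$$\|x_{n+1}-Tx_{n+1}\|\le\frac\rho2+2R\Big(\pi(1-a)\sum_{k=l}^n\beta_k\Big)^{-1/2}.$$
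Thus there is $B$, independent of $I$, such that $G_n\le2\varepsilon$ once $\sum_{k=l}^n\beta_k\ge B$. The earlier indices form an interval on which $\sum(\alpha_n+\beta_n)\le B+\rho/(8R)$. For large $l$, that interval is a disjoint union of boundedly many windows. By (2.5),
$$\sum_I\alpha_nG_n\le2\varepsilon\sum_I\alpha_n+o(1)\qquad(l\to\infty).$$
Any sufficiently late interval with $\sum_I\alpha_n\le2$ splits into boundedly many intervals of the kind just treated. The upper limit in question is therefore at most $4\varepsilon$, and hence at most $0$.

(V) *Convergence.* For large $n$, choose $l<n$ with $1\le\sum_{l\le k<n}\alpha_k\le2$. Then $l\to\infty$ as $n\to\infty$. Iterating (2.4) gives
$$\|x_n\|^2\le e^{-(1-\kappa)}\|x_l\|^2+2\sum_{l\le k<n}w_k\alpha_kG_k,\qquad w_k=\prod_{k<i<n}(1-(1-\kappa)\alpha_i).$$
The weights $w_k$ increase to $1$. The last sum is therefore a convex combination of sums of $\alpha_kG_k$ over terminal subintervals of $[l,n)$, and its upper limit is nonpositive by (IV). Hence
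$$\limsup\|x_n\|^2\le e^{-(1-\kappa)}\limsup\|x_n\|^2,$$
so $x_n\to0=z_f$. ∎

Call the parameters *admissible* if statement 1 of Theorem 2.2 holds for all $E,S,A,r$ as in Section 1.

**Corollary 2.3.** *Admissible parameters have $\mathcal R=\emptyset$. Conversely, diffuse parameters with $\mathcal R=\emptyset$ are admissible. In particular, each of the conditions*
$$\sum|\alpha_{n+1}-\alpha_n|<\infty,\qquad\alpha_{n+1}/\alpha_n\to1,\qquad\alpha_n=o(\beta_n)$$
*can replace (iii), with no assumption on the variation of $\beta_n$.*

*Proof.* In the Euclidean plane $\mathbb C$, take $A=0$ and $Sx=\zeta x$, where $|\zeta|=1$ and $\zeta\neq1$. The choice $c=v=1$, $p=0$ shows that $\zeta\in\Gamma(T)$. The first two assertions now follow from Theorems 2.1 and 2.2. Each displayed condition gives $[\,|\alpha_{n+1}-\alpha_n|\,]=0$, so Lemma 1.4 applies with $a_n=\alpha_n$. ∎

We can also identify the pairs $S,A$ for which resonance never matters.

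**Corollary 2.4.** *For given $S,A,r$, statement 1 of Theorem 2.2 holds for all diffuse parameters if and only if every almost periodic point of $SJ_r$ is fixed. If $E$ is also strictly convex, this means that every compact set $K\subset A^{-1}(0)$ with $SK=K$ lies in $F(S)$. If $SJ_r$ is compact, the word "diffuse" can be omitted.*

*Proof.* If all almost periodic points are fixed, then $\Gamma(T)=\emptyset$ and Theorem 2.2 applies.

Suppose that $c$ is almost periodic and not fixed. As in step (I) of Theorem 2.1, choose $q\in F(T)$ minimizing $\Phi$. The sequence $\langle c-q,J(T^nc-q)\rangle$ has mean zero and is nonzero at $n=0$. It therefore has a nonzero coefficient at some $\zeta\ne1$, and $\zeta\in\Gamma(T)$. Take
$$\alpha_n=\frac{2+\operatorname{Re}\zeta^n}{n+4},\qquad\beta_n=0 .$$
By Lemma 1.4 these parameters are diffuse, and on windows
$$\Big|\sum_I\alpha_n\zeta^n\Big|\ge\frac12\sum_I\frac1{n+4}-o(1).$$
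Thus $\zeta\in\mathcal R$, and Theorem 2.1 gives divergence.

Finally, let $E$ be strictly convex, let $K=TK$ be compact, and take $c\in K$ and $p\in F(T)$. Since $\|Tc-p\|=\|c-p\|$, also $\|J_rc-p\|=\|c-p\|$. Accretivity gives $\langle c-p,J(J_rc-p)\rangle\ge\|c-p\|^2$, so strict convexity forces $J_rc=c$. Hence $K\subset A^{-1}(0)$ and $SK=K$. Conversely, these two properties imply $TK=K$. ∎

The following examples show the thresholds that the criterion produces. All their parameters are diffuse by Lemma 1.4.

**Example 2.5.** Let $0<s\le1$ and $b\ge0$. *All parameters with $\alpha_n\asymp n^{-s}$ and $\beta_n\asymp n^{-b}$ are admissible if and only if $b<s$.*

If $b<s$, then $\alpha_n=o(\beta_n)$. If $b\ge s$, take
$$\alpha_n=\frac{2+(-1)^n}{4(n+1)^s},\qquad\beta_n=\frac1{2(n+1)^b}.$$
There are arbitrarily late windows with $\sum_I(n+1)^{-s}\ge\frac12$. On them $\sum_I(-1)^n\alpha_n\ge\frac18-o(1)$, so $-1\in\mathcal R$.

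**Example 2.6.** Let $0<s\le1$, $1<\gamma<2$, and
$$\alpha_n=a_n(2+\cos n^\gamma),\qquad a_n=\tfrac14(n+1)^{-s},\qquad\beta_n=0 .$$
*These parameters are admissible if and only if $s>1-\gamma/2$.*

A window starting at $N$ has length $O(N^s)$. Van der Corput's second derivative estimate [21, Theorem 5.9] bounds an exponential sum of length $\ell$, whose phase has second derivative of size $\asymp\mu$, by $O(\ell\mu^{1/2}+\mu^{-1/2})$. Here $\mu=N^{\gamma-2}$. Summation by parts gives, for each $\zeta\ne1$,
$$\sum_I\alpha_n\zeta^n=O\big(N^{-s}+N^{\gamma/2-1}+N^{1-\gamma/2-s}\big).$$
So $\mathcal R=\emptyset$ when $s>1-\gamma/2$.

Now let $s\le1-\gamma/2$. Choose real $t\to\infty$ with $\gamma t^{\gamma-1}+\pi/2\in2\pi\mathbb Z$, and let $I=\mathbb N\cap[t,t+t^s/2]$. For large $t$ this is a window, and $\sum_Ia_n\to\frac18$. By Taylor's formula, $\xi_n=e^{i(n^\gamma+\pi n/2)}$ stays within $\frac14$ of a unimodular constant on $I$. Since $2i^n\cos n^\gamma=\xi_n+(-1)^n\overline{\xi_n}$, we obtain
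$$\Big|\sum_I\alpha_ni^n\Big|\ge\frac14\sum_Ia_n-o(1).$$
Thus $i\in\mathcal R$, and convergence fails for a quarter turn of the plane.

**Example 2.7.** *The parameters $\alpha_n=(2+\cos n^2)/(n+4)$, $\beta_n=0$ are admissible.* A window starting at $N$ lies in $[N,CN]$, and $\sum_{n\le N}e^{\pm in^2}\zeta^n=o(N)$ by Weyl's equidistribution theorem. Summation by parts gives $\mathcal R=\emptyset$.

This example lies beyond the method of [4], which derives $\|x_n-Tx_n\|\to0$ by estimates valid in every normed space. To see this, let $T$ be the right shift on $\ell^1$, with $f\equiv e_0$ and $x_0=0$. Then
$$x_{n+1}=\sum_{k\le n}\alpha_k\prod_{k<j\le n}(1-\alpha_j)\,e_{n-k},$$
so, for some constant $C'>0$,
$$\|x_{n+1}-Tx_{n+1}\|_1\ge\frac{C'}n\sum_{n/2\le k<n}|\cos(k+1)^2-\cos k^2|-o(1).$$
The summands are bounded and have mean square $1$, again by Weyl's theorem. Hence the right side stays away from zero.
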